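# Sequential Column Sampling Below the Effective Dimension: A Tight $d^{3/2}$ Bound for Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Nyström methods for kernel ridge regression (KRR) keep a number of columns proportional to the effective dimension $d_{\rm eff}=\operatorname{Tr}K(K+\mu I)^{-1}$. The variance of KRR is governed by the *second-order dimension* $d_2=\operatorname{Tr}K^2(K^2+\mu^2I)^{-1}$, which can be constant while $d_{\rm eff}$ is of order $\sqrt n$. We determine how many columns a single-pass method must keep as a function of $d_2$. Up to logarithmic factors, the answer is $d_2^{3/2}$. Our algorithm, Hold-Estimate, reads the points once, in any order, and compares each point only with those it has stored. At any time and for every target function, its dictionary yields an estimator whose expected risk is within any prescribed factor larger than one of the risk of exact KRR. Conversely, every single-pass rule that selects columns from the inputs needs $\Omega(d_2^{3/2})$ of them, although $\widetilde O(d_2)$ suffice in the batch setting.

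## 1 INTRODUCTION

Kernel ridge regression on $n$ points involves an $n\times n$ matrix $K$, and column sampling is the standard way to avoid forming it. Bach [2] analyzed uniform sampling. Alaoui and Mahoney [1] showed that $\widetilde O(d_{\rm eff})$ columns drawn according to ridge leverage scores (RLSs) preserve the risk, and Musco and Musco [13] found such columns with $\widetilde O(nd_{\rm eff})$ kernel evaluations.

Calandriello, Lazaric and Valko [6] studied the sequential problem. Points arrive one at a time, a dropped column is lost, and the risk guarantee must hold at every step. Their INK-Estimate algorithm keeps $\widetilde O(d_{\rm eff})$ columns times a factor linear in the top eigenvalue. Its successor SQUEAK [7] removes this factor, and so matches batch RLS sampling.

This leaves open whether $d_{\rm eff}$ is the right price, a question raised in the batch setting in [1]. Fernández, Woodruff and Yasuda [10] proved that it is, if the goal is to approximate the KRR coefficient vector. They left the case of the risk open. For low-rank approximation of PSD matrices, Musco and Woodruff [14] and Bakshi, Chepurko and Woodruff [3] obtained guarantees that depend only on the *squares* of the small eigenvalues, as $d_2$ does. Their algorithms need random access, and for rank $k$ they work with intermediate samples of about $\sqrt{nk}$ points. Cohen, Musco and Musco [8] obtain such guarantees from a stream of *complete* columns. In the sequential kernel problem a column is never complete, because it grows with each new point.

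**Main contributions.** We show that the sequential problem has its own complexity, which is neither $d_{\rm eff}$ nor $d_2$.

1. Hold-Estimate stores $\widetilde O(d_2^{3/2})$ points and matches the risk of KRR for every target at every time (Thm. 2 and Cor. 1). The top eigenvalue enters only through a logarithm. On some inputs this reduces the dictionary from order $\sqrt n$ to polylogarithmic size.
2. The exponent $3/2$ is optimal, even for selection rules that remember the whole past kernel matrix and have unlimited computation (Thm. 3). A single pass is therefore polynomially more costly than batch selection.
3. Both bounds are endpoints of a tight tradeoff between spectral and Frobenius accuracy. At the other endpoint, a number of stored points nearly linear in the rank gives relative Frobenius error (Cor. 2).

The algorithm holds a point for a while, and lets later arrivals show whether it is worth keeping. For frequency counting, this is the multiscale sample-and-hold idea used by Jayaram, Woodruff and Zhou [11] to find $\ell_2$ heavy hitters. We also use online leverage sampling and its determinant potential [9, 4], and the decreasing sampling probabilities of [6]. The new ingredients are scores computed from the observable part of each column, and an analysis of the points that these scores fail to protect.

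## 2 BACKGROUND

**Notation.** The stream $x_1,\dots,x_n$, with $n\ge2$, is arbitrary but fixed in advance. For an interval $U\subseteq[n]$, $K_U$ is the kernel matrix of its points, and $K_t=K_{[t]}$. We write $[K]_k$ for a best rank-$k$ approximation of $K$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $I_T$ projects onto the coordinates in $T$. Arithmetic is exact.

### 2.1 Exact Kernel Ridge Regression

We use the fixed design of [6]. The labels are $y=f^*+\text{noise}$, with independent centered noise of variance $\sigma^2$. For a PSD matrix $M$ and $\mu>0$, the prediction $M(M+\mu I)^{-1}y$ has risk

$$\mathcal R(M)=\mu^2\|(M+\mu I)^{-1}f^*\|^2+\sigma^2\operatorname{Tr}M^2(M+\mu I)^{-2}.\tag{1}$$

Exact KRR at time $t$ has risk $\mathcal R(K_t)$.

**Definition 1.** If $K_n$ has eigenvalues $\lambda_j$, then

$$d_{\rm eff}(\gamma)=\sum_j\frac{\lambda_j}{\lambda_j+\gamma},\qquad d_2(\gamma)=\sum_j\frac{\lambda_j^2}{\lambda_j^2+\gamma^2}.$$

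The variance term of $\mathcal R(K_n)$ is within a factor two of $\sigma^2d_2(\mu)$, and $d_2\le2d_{\rm eff}$. The gap can be polynomial in $n$. If $\lambda_j=j^{-a}$ with $\frac12<a<1$ and $\mu=k^{-a}$, then $d_2=\Theta(k)$ while $d_{\rm eff}=\Theta(k^an^{1-a})$.

For a second example, let $K_n$ be the direct sum of an all-ones block of size $10\sqrt n$ and an identity, and let $\mu=\sqrt n$. Then $d_2\le2$. Yet RLS sampling, with any ridge, needs $\Omega(\sqrt n)$ draws to hit the block.

### 2.2 Column Sampling with Second-Order Guarantees

Fix integers $1\le\omega\le k\le n$, and parameters $0<\varepsilon\le\frac12$, $0<\delta<1$, $\gamma>0$ and $\rho\ge\max\{1,\|K_n\|/\gamma\}$. Set

$$L=\lceil\log_2(8n\rho/\delta)\rceil\ge4,\qquad N=10L,\qquad q=320000\,L^5\varepsilon^{-3}\sqrt{k/\omega}.$$

In our bounds, $\widetilde O$ hides powers of $L$. The target accuracy on an interval $U$ is $\nu_U$, where

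$$F_U=\|K_U-[K_U]_k\|_F,\qquad \nu_U^2=F_U^2/k+\gamma^2|U|/n.$$

The diagonal blocks of $[K_U]_k$ have rank at most $k$. Hence, for disjoint intervals $W\subseteq U$,

$$\textstyle\sum_W\nu_W^2\le\nu_U^2.\tag{2}$$

**Definition 2.** A nonnegative diagonal matrix $D$ is *faithful for $U$* if there is $E\succeq0$ such that

$$(1-\varepsilon)K_U^2\preceq K_UDK_U+\varepsilon(\nu_U^2I+E),\qquad\operatorname{Tr}E\le\omega\nu_U^2.\tag{3}$$

Since $\varepsilon\le\frac12$, this implies

$$K_U^2\preceq2K_UDK_U+\nu_U^2I+E.\tag{4}$$

For $\omega=1$ this is a spectral guarantee. Larger $\omega$ tolerates a few poorly represented directions.

A *sample with probabilities $p_i$* is a diagonal matrix with independent entries, where $D_{ii}=1/p_i$ with probability $p_i$ and $D_{ii}=0$ otherwise. Thus $\mathbb ED\preceq I$.

**Proposition 1** (Cohen, Musco and Musco [8]). *There is a nonnegative diagonal $D$ with $O(k\log(2k)/\varepsilon^2)$ nonzero entries such that $K_n^2\preceq(1+\varepsilon)K_nDK_n+(\varepsilon F_{[n]}^2/k)I$.*

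**Discussion.** Prop. 1 is our batch benchmark and is not used in the proofs. It is obtained by sampling according to the *second-order scores*

$$\tau_i(\eta)=[K^2(K^2+\eta^2I)^{-1}]_{ii}\tag{5}$$

at $\eta^2=F_{[n]}^2/k$.

## 3 INCREMENTAL ORACLE APPROXIMATION WITH WINDOW SCORES

Three difficulties prevent us from sampling sequentially according to (5).

1. The score of a column depends on its entries at points that were dropped or have not yet arrived.
2. RLSs can only decrease as points arrive [6], but second-order scores can increase. Some points will therefore be undersampled.
3. Directions with large eigenvalues hide the weaker directions that we need to find.

In this section we introduce other scores and assume that an oracle estimates them. Sect. 4 implements the oracle.

A *window* of level $\ell\ge1$ is an interval $((j-1)2^\ell,j2^\ell]\subseteq[n]$ with $j$ an integer. Fix a window $W$, a nonnegative diagonal matrix $Y$ indexed by $W$, and $\theta>0$. The *window score* of $i\in W$ is

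$$g_i(Y,\theta)=\min_w\ \|w\|^2+\theta^{-2}\big\|(Y+I_{\ge i})^{1/2}K_W(e_i-w)\big\|^2,\tag{6}$$

where $w\in\mathbb R^W$ is supported on indices before $i$. The score measures how well earlier columns explain column $i$. It uses the rows sampled by $Y$ and the rows that arrive while $i$ is held.

**Definition 3.** Numbers $(\tilde g_i^W)_{i\in W}$ are *valid* if there are a $Y$ faithful for $W$ and a $\theta\in[\nu_W,2\nu_W]$ such that $\tilde g_i^W\ge g_i(Y,\theta)/4$ for all $i\in W$.

### 3.1 The Hold-Oracle Algorithm

**Algorithm 1 (Hold-Oracle).** For $t=1,\dots,n$:

1. Store $x_t$, set $p_t=1$, and draw an *output mark* $u_t$ uniformly from $(0,1]$.
2. For each window $W$ ending at $t$, in increasing order of level:
   - obtain the scores $\tilde g^W_i$ from the oracle;
   - set $p_i\leftarrow\min\{p_i,q\tilde g_i^W\}$ for $i\in W$;
   - drop the points of $W$ with $u_i>p_i$.
3. Output $D_t$, where $[D_t]_{ii}=1/p_i$ if $u_i\le p_i$, and $0$ otherwise.

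Scores and probabilities are defined for all points, but are computed only for stored ones.

### 3.2 Analysis of Hold-Oracle

**Theorem 1.** *Let $U$ be an interval and let $\mathcal W$ be a family of windows contained in $U$, each with fixed valid scores. Let*

$$p_i=\min\Big\{1,\ q\min_{W\in\mathcal W:\,i\in W}\tilde g_i^W\Big\}.$$

*A sample with probabilities $p_i$ is faithful for $U$ with probability at least $1-2^{-N}$.*

The proof is in App. B and rests on two lemmas, proved in App. A. Let $w_i$ be the minimizer in (6), and let $r_i=e_i-w_i$. Let $T\subseteq W$ be any set on which $g_i\le1$, and let $R$ have columns $r_i$, $i\in T$.

**Lemma 1.** $R^{\mathsf T}(I+\theta^{-2}K_WYK_W)R\preceq2I$.

This is a variant of the orthogonality of recursive residuals [5].

**Lemma 2.** *Suppose that $Y$ is faithful for $W$ and $\theta\in[\nu_W,2\nu_W]$. Let $g=\sum_{i\in T}g_i$. Then $R^{\mathsf T}K_WR=H_1+H_2$ for symmetric matrices with*

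$$\|H_1\|_F\le9\nu_W\sqrt g,\qquad\|H_2\|_*\le3L\nu_W\sqrt{\omega g}.$$

**Discussion.** The usual analysis of leverage sampling shows that every probability is large enough. That is false here, so we bound the total influence of the undersampled points.

Lem. 2 controls their residuals within one window. Because the kernel is PSD, these bounds can be added in feature space, without observing any entries between different windows. Ignoring logarithms and $\varepsilon$, the undersampled points turn out to have total second-order score at most $k/q$. Their total window score is then at most $k/q^2$. This last quantity bounds the number of directions they can spoil, so $q\approx\sqrt k$ protects all directions.

## 4 WINDOW SCORE ESTIMATION

In addition to its output mark, each point $i$ receives independent uniform *row marks* $u_i^{\ell,a}$ and *column marks* $v_i^{\ell,b}$, for $\ell\in[L]$ and $a,b\in[N]$. Marks of level $\ell$ influence scores only from level $\ell$ onward. They are therefore independent of the probabilities with which they are first compared.

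### 4.1 Window Scores

For fixed $i$, put $c_s=\theta^{-1}(Y+I_{\ge i})^{1/2}K_We_s$. Solving (6) gives $g_i=c_i^{\mathsf T}(I+\sum_{s<i}c_sc_s^{\mathsf T})^{-1}c_i$. We estimate it by

$$h_i=c_i^{\mathsf T}\Big(I+\sum_{s<i}z_sc_sc_s^{\mathsf T}\Big)^{-1}c_i,\tag{7}$$

with sparse weights $z_s$ chosen as follows.

**Subroutine 1 (scores for a window $W$ of level $\ell$).** Let $p_i$ be the probabilities before $W$ is processed.

1. For $a\in[N]$, set $Y^a_{ii}=1/p_i$ if $u_i^{\ell,a}\le p_i$, and $0$ otherwise.
2. For all $a,b\in[N]$ and $\theta\in\{2^j\gamma/\sqrt n:0\le j\le L\}$, *scan* the points $i\in W$ in order:
   - compute $h_i$ from (7) with $Y=Y^a$;
   - if $v_i^{\ell,b}\le\min\{p_i,h_i\}$, *pick* $i$ and set $z_i=1/h_i$; otherwise set $z_i=0$.
3. *Accept* the scans with at most $20kL$ picks.
4. Let $\tilde g_i^W$ be the largest $h_i$ over the accepted scans, or $0$ if there are none.

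**Lemma 3.** *Condition on the marks of levels below $\ell$. With probability at least $1-(n+1)2^{-N}$, there are $a$ and $\theta\in[\nu_W,2\nu_W]$ such that $\tilde g_i^W\ge g_i(Y^a,\theta)/4$ for all $i\in W$.*

**Remark.** The subroutine does not need to know $\nu_W$. Its scores are valid once the matrices $Y^a$ are faithful, and this follows from Thm. 1 applied to the lower levels.

### 4.2 Dictionary Size

**Algorithm 2 (Hold-Estimate).** Run Alg. 1 with Subroutine 1 as the oracle, and with one change. After processing a window of level $\ell$, keep its point $i$ if and only if the output mark of $i$, or one of its marks of level above $\ell$, is at most $p_i$.

**Lemma 4.** *With probability at least $1-(N^2(L+1)+1)2^{-N}$, only $O(qkL^6)$ points of a given window remain after it is processed.*

### 4.3 Analysis of Hold-Estimate

**Theorem 2.** *With probability at least $1-\delta$, the output $D_t$ of Hold-Estimate is faithful for $[t]$ at every time $t$, and the algorithm never stores more than*

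$$m=O\big(L^{12}\varepsilon^{-3}\,k\sqrt{k/\omega}\big)$$

*points. It makes a single pass, and uses $O(nm)$ kernel evaluations, $O(m^3)$ stored numbers and $n\cdot\mathrm{poly}(m)$ arithmetic operations.*

To make the space bound unconditional, let the algorithm discard everything and output $0$ from then on if it would exceed $m$ points. This changes nothing on the success event.

For regression we use $\widetilde K_t=(K_tD_tK_t)^{1/2}$, a weighted form of the column-sampling approximation studied in [12].

**Corollary 1.** *Let $d\ge d_2(\gamma)$ be an integer with $2\le2d\le n$. Run Hold-Estimate with $k=2d$, $\omega=1$ and $\delta=\varepsilon/(1+\rho)^2$. It stores $\widetilde O(d^{3/2}/\varepsilon^3)$ points. For every $t$, $f^*$, $\sigma$ and $\mu\ge\gamma$,*

$$\mathbb E\,\mathcal R(\widetilde K_t)\le\left(\frac{(1+2\sqrt\varepsilon\,\gamma/\mu)^2}{1-\varepsilon}+\varepsilon\right)\mathcal R(K_t).$$

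**Corollary 2.** *For a rank $r$ and $0<\xi<1$, take $\varepsilon=\frac12$, $\omega=r$ and $k=\lceil2r/\xi\rceil\le n$. Hold-Estimate stores $\widetilde O(r/\xi^{3/2})$ points. Let $\Pi_t$ project onto the span of the selected columns of $K_t$. With probability at least $1-\delta$, for all $t$,*

$$\|K_t-\Pi_t[K_t]_r\|_F^2\le(1+\xi)\|K_t-[K_t]_r\|_F^2+2r\gamma^2.$$

The proofs for this section are in App. C.

**Discussion.** Let $C$ consist of the selected columns of $K_tD_t^{1/2}$, and let $G=C^{\mathsf T}C$. The prediction in Cor. 1 is $C(G+\mu G^{1/2})^+C^{\mathsf T}y$, a kernel expansion on the dictionary.

In the model of [6], each new column is delivered with its past entries and retained columns are stored in full. This prediction is then available at any time within the single pass. If only points are stored, selection takes one pass, and forming $G$ and $C^{\mathsf T}y$ takes a second pass with $O(m^2)$ numbers.

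When $d_{\rm eff}<d_2^{3/2}$, SQUEAK [7] remains the better choice. In Cor. 2, decreasing $\gamma$ costs only logarithmic factors.

## 5 A MATCHING LOWER BOUND

A *sequential selector with budget $m$* is a randomized rule that holds at most $m$ indices after each step and can add only the index that has just arrived. At time $t$ it may use all of $K_t$, with unlimited memory and computation. Like RLS sampling, it does not use the labels.

**Theorem 3.** *Fix a sequential selector with budget $m$, and an integer $k\ge2$.*

*(i) Let $\Lambda\ge4$ and $m\le k(\sqrt k-1)/(8\Lambda^2)$. There is a regression problem with $n=O(k^4)$, $d_2(\mu)\le6k$ and $\|K_n\|\le(\Lambda+1)\mu$ on which, with probability at least $3/4$, every vector $\hat f$ in the span of the held columns satisfies*

$$\|\hat f-f^*\|^2\ge\frac{\Lambda^2}{20}\,\mathcal R(K_n).$$

*(ii) Let $1\le\omega\le k$ and $m\le k(\sqrt{k/\omega}-1)/3200$. There are a stream with $n=O(k^4)$ and a $\gamma\ge\|K_n\|/21$ on which, with probability at least $3/4$, no weighting of the held columns is faithful for $[n]$.*

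**Discussion.** By (i), an expected risk within a factor $C$ of KRR requires $\Omega(d_2^{3/2}/C)$ columns, which matches Cor. 1. By (ii), the dependence on $k$ and $\omega$ in Thm. 2 is optimal for $\omega\le k/4$. For larger $\omega$, a diagonal matrix of rank $k$ with large entries already requires $k$ columns.

In the construction (App. D), $k$ similar groups of points arrive first. Later points correlate with the individual noise of one group, after which $\sqrt k$ of its columns are needed to average that noise out. The selector cannot know which group this will be.

## 6 CONCLUSION

As a function of the second-order dimension, the number of columns needed to preserve the risk of KRR in a single pass is $d_2^{3/2}$, up to logarithmic factors. This can be far below the effective dimension, and it is polynomially above the batch requirement.

We have not optimized the constants, the logarithms or the dependence on $\varepsilon$, and the algorithm is not practical as stated. The lower bound concerns kernel expansions on dictionaries chosen without labels. The optimal joint dependence on $d_2$ and $d_{\rm eff}$ remains open, as do random arrival order and random design.

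## A Extended proofs of Section 3

Throughout this section, $K=K_W$.

**Proof of Lemma 1.** Let $P_i=I+\theta^{-2}K(Y+I_{\ge i})K$. These matrices decrease with $i$, and all dominate $I+\theta^{-2}KYK$.

The vector $r_i$ minimizes $r^{\mathsf T}P_ir$ among vectors with $i$th coordinate $1$ and later coordinates $0$. Hence $r_i^{\mathsf T}P_ir_i=1+g_i\le2$, and $r_i$ is $P_i$-orthogonal to every vector supported before $i$.

Fix coefficients $(\alpha_i)_{i\in T}$ and let $v_i=\sum_{s\in T,\,s\le i}\alpha_sr_s$. If $j$ is the element of $T$ preceding $i$, then

$$v_i^{\mathsf T}P_iv_i=v_j^{\mathsf T}P_iv_j+\alpha_i^2(1+g_i)\le v_j^{\mathsf T}P_jv_j+2\alpha_i^2.$$

Induction gives $(R\alpha)^{\mathsf T}(I+\theta^{-2}KYK)R\alpha\le2\|\alpha\|^2$. ∎

**Proof of Lemma 2.** By (4), $\nu_W\le\theta$ and Lem. 1,

$$R^{\mathsf T}K^2R\preceq4\theta^2I+R^{\mathsf T}ER,\qquad\operatorname{Tr}R^{\mathsf T}ER\le2\omega\nu_W^2.$$

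Clip the singular values $\sigma_j$ of $KR$ at $2\theta$. This gives $KR=V_1+V_2$ with

$$\|V_1\|\le2\theta,\qquad\|V_2\|_F^2\le\sum_j(\sigma_j^2-4\theta^2)_+\le2\omega\nu_W^2.$$

Let $A$ have columns $w_i$, $i\in T$. By (6),

$$\|A\|_F^2\le g,\qquad\sum_{i\in T}\sum_{j\ge i}[Kr_i]_j^2\le\theta^2g.$$

For $j\ge i$ in $T$, the identity $r_j=e_j-w_j$ gives

$$r_j^{\mathsf T}Kr_i=\big([Kr_i]_j-[A^{\mathsf T}V_1]_{ji}\big)-[A^{\mathsf T}V_2]_{ji}.$$

Let $H_1$ be the symmetric matrix whose lower triangle, including the diagonal, is the term in parentheses. Define $H_2$ in the same way from the remaining term. Then

$$\|H_1\|_F\le\sqrt2\,(\theta\sqrt g+2\theta\sqrt g)\le9\nu_W\sqrt g.$$

To bound $H_2$, group the pairs $j>i$ by the smallest window containing both. Each window contributes a block $-A_J^{\mathsf T}(V_2)_{J'}$, where $J$ and $J'$ are the elements of $T$ in its right and left halves. This block has nuclear norm at most $\|A_J\|_F\|(V_2)_{J'}\|_F$.

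By Cauchy–Schwarz, each level contributes at most $\|A\|_F\|V_2\|_F$, and so does the diagonal. There are fewer than $L$ levels. Counting both triangles,

$$\|H_2\|_*\le2L\|A\|_F\|V_2\|_F\le3L\nu_W\sqrt{\omega g}.\qquad∎$$

## B Proof of Theorem 1

We use the matrix Bernstein inequality.

**Proposition 2** ([15]). *Let $X_i$ be independent centered symmetric matrices of order at most $n$, with $\|X_i\|\le B$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\mathbb P(\|\sum_iX_i\|\ge x)\le2n\exp\big(-x^2/(2v+2Bx/3)\big)$.*

Write $K=K_U$ and $\nu=\nu_U$, and let $D$ be the sample. Put

$$M=\frac{(1-\varepsilon)K^2-KDK}{\varepsilon},\qquad c_0=\frac{80L}{\varepsilon^2},\qquad\beta=\frac{4c_0}q=\frac{\varepsilon\sqrt{\omega/k}}{1000L^4}.$$

Fix $\eta\ge\nu$ and let $\kappa=\nu/\eta\le1$. We first show that, with probability at least $1-2n2^{-12L}$,

$$M\text{ has at most }\kappa^2\omega/L\text{ eigenvalues above }\eta^2.\tag{8}$$

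**Undersampled points.** Let $P=K(K^2+\eta^2I)^{-1/2}$ and $\tau_i=\|Pe_i\|^2\le1$. Define the deterministic set

$$T=\{i:p_i<\min\{1,c_0\tau_i\}\}.$$

For each $W\in\mathcal W$, fix a pair $(Y,\theta)$ witnessing validity. Every $i\in T$ lies in some $W$ in which $qg_i/4\le p_i$, and hence $g_i\le\beta\tau_i\le1$. Assign $i$ to one such window. This partitions $T$ into sets $T_W$.

From now on $g_i$, $w_i$ and $r_i$ refer to the assigned window, and vectors are extended by zero to $U$. Put $g_W=\sum_{i\in T_W}g_i$, $g=\sum_Wg_W$ and $\tau=\sum_{i\in T}\tau_i$. Then

$$g\le\beta\tau.\tag{9}$$

**Adding the windows.** Let $R_W$ have columns $r_i$, $i\in T_W$. By polar decomposition,

$$K^{1/2}R_WR_W^{\mathsf T}K^{1/2}=O_W(R_W^{\mathsf T}KR_W)O_W^{\mathsf T},$$

where $O_W$ has orthonormal columns. The middle factor involves only $K_W$, so Lem. 2 applies to it.

Applying (2) to each level gives $\sum_W\nu_W^2\le L\nu^2$. Therefore $\sum_W\nu_W\sqrt{g_W}\le\nu\sqrt{Lg}$, and

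$$\sum_{i\in T}K^{1/2}r_ir_i^{\mathsf T}K^{1/2}=G_1+G_2,\qquad\|G_1\|_F\le9\nu\sqrt{Lg},\quad\|G_2\|_*\le3L^{3/2}\nu\sqrt{\omega g}.$$

Let $J=K^{1/2}(K^2+\eta^2I)^{-1/2}$, so that $P=JK^{1/2}$. The eigenvalues of $J^2$ are $\lambda/(\lambda^2+\eta^2)$, with $\lambda$ an eigenvalue of $K$. Treating the top $k$ eigenvalues of $K$ separately,

$$\|J^2\|\le\frac1{2\eta},\qquad\|J^2\|_F^2\le\frac k{4\eta^2}+\frac{F_U^2}{\eta^4}\le\frac{4k}{\eta^2}.$$

Since $e_ie_i^{\mathsf T}\preceq2w_iw_i^{\mathsf T}+2r_ir_i^{\mathsf T}$, we obtain

$$PI_TP\preceq M_0+M_1+M_2,\tag{10}$$

where $M_0=2\sum_{i\in T}Pw_iw_i^{\mathsf T}P$, $M_1=2JG_1J$ and $M_2=2JG_2J$. These satisfy

$$\operatorname{Tr}M_0\le2g,\quad\operatorname{Tr}M_1\le36\kappa\sqrt{kLg},\quad\|M_1\|_F\le9\sqrt{Lg},\quad\|M_2\|_*\le3L^{3/2}\kappa\sqrt{\omega g}.$$

**The total window score is small.** Take traces in (10). Using $L\ge4$ and $\omega\le k$,

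$$\tau\le2g+12L^{3/2}\kappa\sqrt{kg}.$$

Together with (9) and $\beta\le\frac14$, this gives

$$\sqrt g\le24\beta L^{3/2}\kappa\sqrt k=0.024\,\varepsilon\kappa\sqrt\omega\,L^{-5/2}.$$

Now count the eigenvalues above $\varepsilon/6$ of each term in (10). By Weyl's inequalities, the number of eigenvalues of $PI_TP$ above $\varepsilon/2$ is at most

$$\frac{12g}\varepsilon+\frac{2916Lg}{\varepsilon^2}+\frac{18L^{3/2}\kappa\sqrt{\omega g}}\varepsilon\le\kappa^2\omega\Big(\frac{1.7}{L^4}+\frac{0.44}L\Big)\le\frac{\kappa^2\omega}L.\tag{11}$$

**The remaining points.** For $i\notin T$, either $p_i=1$ or $p_i\ge c_0\tau_i$. The matrices $(D_{ii}-1)Pe_ie_i^{\mathsf T}P$ therefore satisfy Prop. 2 with $B=v=1/c_0$. Taking $x=\varepsilon/2$, we get

$$PDP\succeq P^2-PI_TP-\tfrac\varepsilon2I$$

except with probability $2ne^{-9L}\le2n2^{-12L}$.

By (11), it follows that $v^{\mathsf T}PDPv\ge v^{\mathsf T}(P^2-\varepsilon I)v$ on a subspace of codimension at most $\kappa^2\omega/L$. The substitution $v=(K^2+\eta^2I)^{1/2}u$ turns this into $u^{\mathsf T}Mu\le\eta^2\|u\|^2$. This proves (8).

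**Combining the scales.** Apply (8) with $\eta^2=2^j\nu^2$ for $0\le j<L$. All these bounds hold except with probability $2nL2^{-12L}\le2^{-N}$.

At $j=L-1$ the count in (8) is below one, because $\omega\le n$. So $M$ has no eigenvalue above $2^{L-1}\nu^2$. Let $E$ be the positive part of $M-\nu^2I$. Then

$$\operatorname{Tr}E=\int_{\nu^2}^\infty\#\{i:\lambda_i(M)>x\}\,dx\le\sum_{j=0}^{L-2}2^j\nu^2\cdot\frac{\omega}{2^jL}\le\omega\nu^2.$$

Since $M\preceq\nu^2I+E$, this is (3). ∎

## C Extended proofs of Section 4

**Proof of Lemma 3.** Write $K=K_W$ and $\Delta=K-[K]_k$. Since $\gamma/\sqrt n\le\nu_W\le\sqrt{2n}\,\rho\gamma$, the grid contains some $\theta\in[\nu_W,2\nu_W]$. Fix it.

We have $\mathbb EY^a\preceq I$. By Markov's inequality, each $a$ satisfies both

$$\|(Y^a+I)^{1/2}K\|_F^2\le8\|K\|_F^2\quad\text{and}\quad\|(Y^a+I)^{1/2}\Delta\|_F^2\le8F_W^2$$

with probability at least $\frac12$. Some $a$ does, except with probability $2^{-N}$. Condition on the row marks, fix such an $a$, and write $Y=Y^a$. In each scan $(a,b,\theta)$ we have $\mathbb Ez_i\le1$.

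*The scan is accepted with probability at least $3/4$.* Put $\bar c_s=\theta^{-1}(Y+I)^{1/2}Ke_s$. We have

$$h_i=\min_\alpha\ \|\alpha\|^2+\Big\|c_i-\sum_{s<i}\alpha_s\sqrt{z_s}\,c_s\Big\|^2,$$

and replacing every $c_s$ by $\bar c_s$ can only increase this minimum. A pick has $z_ih_i=1$. By the matrix determinant lemma, each pick therefore at least doubles $\det(I+\sum_sz_s\bar c_s\bar c_s^{\mathsf T})$.

Let $Z=\operatorname{Diag}(z)$ and $B=\theta^{-1}(Y+I)^{1/2}KZ^{1/2}$. Treating the top $k$ singular values of $B$ separately, the number of picks is at most

$$\log_2\det(I+BB^{\mathsf T})\le k\log_2(1+\|B\|_F^2)+\frac{\|(Y+I)^{1/2}\Delta Z^{1/2}\|_F^2}{\theta^2\ln2}.$$

We have $\|K\|_F^2\le n\rho^2\theta^2$ and $F_W^2\le k\theta^2$. By Jensen's inequality, the expected number of picks is at most $k\log_2(1+8n\rho^2)+12k\le5kL$. Markov's inequality gives the claim.

*For each $i$, $h_i\ge g_i/4$ with probability at least $3/4$.* Let $v=(I+\sum_{s<i}c_sc_s^{\mathsf T})^{-1}c_i$, so that $v^{\mathsf T}c_i=g_i$. By Cauchy–Schwarz,

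$$g_i^2\le h_i\cdot v^{\mathsf T}\Big(I+\sum_{s<i}z_sc_sc_s^{\mathsf T}\Big)v.$$

The last factor has expectation at most $g_i$, and Markov's inequality again applies.

Thus, for each $i$, the scan is accepted and has $h_i\ge g_i/4$ with probability at least $\frac12$. These events are independent over $b\in[N]$. A union bound over $i$ finishes the proof. ∎

**Proof of Lemma 4.** In one scan, let $\chi_i$ indicate that $i$ is picked. Its conditional mean is $\pi_i=\min\{p_i,h_i\}$. The conditional mean of $2^{-\chi_i}$ is $1-\pi_i/2\le2^{-\pi_i/2}$, so $\mathbb E\,2^{\sum_i(\pi_i/2-\chi_i)}\le1$. Hence $\sum_i\pi_i\le2\sum_i\chi_i+2N$, except with probability $2^{-N}$.

Suppose this holds for all $N^2(L+1)$ scans. Each accepted scan then has $\sum_i\pi_i\le60kL$. The updated probabilities satisfy

$$\sum_{i\in W}\min\{p_i,q\tilde g_i^W\}\le q\sum_{\text{accepted scans}}\ \sum_i\pi_i=O(qkL^4).$$

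A point remains only if one of at most $2NL+1$ marks is at most its updated probability. These marks are independent of the updated probabilities. The number of remaining points is thus a sum of conditionally independent indicators with mean $O(qkL^6)$. Chernoff's bound gives the claim, with a further failure probability of at most $2^{-N}$. ∎

**Proof of Theorem 2.**

*Accuracy.* We prove by induction on the level that all scores are valid. Let $W$ have level $\ell$. Condition on the marks of lower levels, and suppose that the scores of lower levels are valid.

Each $Y^a$ is a sample as in Thm. 1, with $U=W$ and with $\mathcal W$ the windows strictly inside $W$. For $\ell=1$ this family is empty and $Y^a=I$. Hence all $Y^a$ are faithful, except with probability $N2^{-N}$. On the event of Lem. 3, the scores of $W$ are then valid.

The output marks are independent of all scores. So Thm. 1 also applies to each $D_t$, with $U=[t]$ and all windows contained in $[t]$.

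There are fewer than $n$ windows. Including the events of Lem. 4, the total failure probability is at most

$$n\big(N+n+3+N^2(L+1)\big)2^{-N}\le2^{6L-10L}\le\delta.$$

*Space.* The interval $[t-1]$ is a union of at most $L$ maximal windows and at most one further point. By Lem. 4, at most $O(qkL^7)$ points are stored during step $t$. This is the stated bound.

*Implementation.* Probabilities only decrease. So when a window is processed, every point that has $Y^a_{ii}\ne0$ or that can be picked is still stored. A scan may therefore skip the dropped points.

By the Woodbury identity, computing (7) for a stored $i$ requires only the inner products

$$\theta^2c_s^{\mathsf T}c_{s'}=\sum_jY_{jj}K_{js}K_{js'}+\sum_{j=i}^tK_{js}K_{js'}$$

for stored $s,s'\le i$, where $t$ is the current time. The first sum involves only stored points. We maintain the second as a running sum for each stored triple $(s,s',i)$. This is possible because $s$ and $s'$ have been stored at all times since $i$ arrived. It takes $O(m^3)$ numbers, and $O(m)$ new kernel values per step. ∎

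**Proof of Corollary 1.** Each eigenvalue of $K_n$ above $\gamma$ contributes more than $\frac12$ to $d_2(\gamma)$, so there are fewer than $k$ of them. Each other eigenvalue satisfies $\lambda^2\le2\gamma^2\lambda^2/(\lambda^2+\gamma^2)$. Hence $F_{[n]}^2\le k\gamma^2$, and $\nu_{[t]}^2\le2\gamma^2$ by (2).

Drop the index $t$. Since $\omega=1$, on the success event of Thm. 2 we have

$$K^2\preceq(\widetilde K^2+4\varepsilon\gamma^2I)/(1-\varepsilon).$$

*Bias.* The function $(\sqrt x+\mu)^2=x+2\mu\sqrt x+\mu^2$ is operator monotone. Apply it to both sides, and bound the right side as a scalar function of $\widetilde K$. This gives

$$(K+\mu I)^2\preceq\frac{(1+2\sqrt\varepsilon\,\gamma/\mu)^2}{1-\varepsilon}(\widetilde K+\mu I)^2.$$

Inverting compares the bias terms in (1).

On the failure event, the bias term is at most $\|f^*\|^2$, which is at most $(1+\rho)^2$ times the bias term of KRR. This event therefore adds at most $\varepsilon\mathcal R(K)$ to the expectation.

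*Variance.* The function $\varphi(x)=x/(\sqrt x+\mu)^2$ has derivative $\mu/(\sqrt x+\mu)^3$, so it is increasing and concave. The same then holds for $\operatorname{Tr}\varphi$ on PSD matrices. Since $\mathbb ED\preceq I$,

$$\mathbb E\operatorname{Tr}\varphi(KDK)\le\operatorname{Tr}\varphi(K^2).$$

So the expected variance term is at most that of KRR. ∎

**Proof of Corollary 2.** Drop the index $t$ and let $\Pi^\perp=I-\Pi$. Since $\Pi^\perp KD=0$, Eq. (4) and Weyl's inequalities give

$$\sum_j\big(\sigma_j^2(\Pi^\perp K)-\nu^2\big)_+\le\omega\nu^2.\tag{12}$$

Let $Q$ project onto the top $r$ eigenvectors of $K$. Then

$$\|K-\Pi KQ\|_F^2=\|K(I-Q)\|_F^2+\|\Pi^\perp KQ\|_F^2.$$

The last term is at most the sum of the $r$ largest $\sigma_j^2(\Pi^\perp K)$. By (12), this sum is at most $2r\nu^2\le\xi\|K-[K]_r\|_F^2+2r\gamma^2$. ∎

## D Proof of Theorem 3

We treat both parts together, taking $\omega=1$ in (i) and $\Lambda=20$ in (ii). Let $b=\sqrt{k/\omega}$, so that $m\le k(b-1)/(8\Lambda^2)$.

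Let $s$ be the least power of two with $s\ge4k^3$. Then $s\ge4m^2$ and $\sqrt s\ge1+b$. Let $a=\Lambda/\sqrt s$, and let $O$ be an orthogonal Hadamard matrix of order $s$, with entries $\pm s^{-1/2}$.

**The stream.** Use the linear kernel, and orthonormal vectors $u_g$ and $e_{g,i}$ for $g\in[k]$, $i\in[s]$. First present all the points $\sqrt a\,u_g+e_{g,i}$. Then choose $\omega$ of the $k$ groups uniformly at random. For each chosen $g$, present the $s$ points $\sqrt b\sum_iO_{ji}e_{g,i}$, $j\in[s]$.

The kernel matrix is block diagonal. An unchosen group has block $a\mathbf 1\mathbf 1^{\mathsf T}+I$, and a chosen group has block

$$\begin{pmatrix}a\mathbf 1\mathbf 1^{\mathsf T}+I&\sqrt b\,O^{\mathsf T}\\ \sqrt b\,O&bI\end{pmatrix}.$$

Removing the $k$ terms $a\mathbf 1\mathbf 1^{\mathsf T}$ leaves a matrix $\Delta$ with

$$\|\Delta\|=1+b\le\sqrt s,\qquad F_{[n]}^2\le\|\Delta\|_F^2\le ks+\omega s(1+b)^2\le5ks.$$

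In particular, $\|K_n\|\le(\Lambda+1)\sqrt s$.

**Groups with few columns.** Call a group *poor* if at most $8m/k$ of its points are held after the first part. At most $k/8$ groups are not poor, and the chosen groups are independent of the selector's state at that time. By Markov's inequality, with probability at least $3/4$ more than $\omega/2$ chosen groups are poor. By averaging, the same holds for some fixed choice of groups. Fix that choice.

Consider a poor chosen group, and let $f=(\mathbf 1,0)$ in its block, so that $\|f\|^2=s$. Take any combination of held columns of this block, with coefficients $\alpha$ on the first part and $\beta$ on the second. It equals

$$(c\mathbf 1+\zeta,\ \sqrt b\,O\zeta),\qquad c=a\mathbf 1^{\mathsf T}\alpha,\quad\zeta=\alpha+\sqrt b\,O^{\mathsf T}\beta.$$

Both $\alpha$ and $\beta$ have at most $m$ nonzero entries. The squared norm of $O\alpha$ on the support of $\beta$ is at most $m\|\alpha\|_1^2/s\le\|\alpha\|^2/4$. Outside that support, $O\zeta$ agrees with $O\alpha$. Hence $\|\zeta\|^2\ge\frac34\|\alpha\|^2$.

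Since the group is poor, $\alpha$ has at most $(b-1)/\Lambda^2$ nonzero entries. Cauchy–Schwarz gives $c^2s\le(b-1)\|\alpha\|^2$. The squared distance from the combination to $f$ is therefore

$$\|(c-1)\mathbf 1+\zeta\|^2+b\|\zeta\|^2\ge\frac s2(1-c)^2+(b-1)\|\zeta\|^2\ge\frac s2(1-c)^2+\frac{3s}4c^2\ge\frac s4.$$

Columns of other blocks cannot reduce this distance. Thus, if $\Pi^\perp$ projects onto the orthogonal complement of all held columns,

$$\|\Pi^\perp f\|\ge\|f\|/2.\tag{13}$$

**Part (i).** Let $f^*=f$ for the chosen group $g$. This is the linear function $\langle u_g,\cdot\rangle/\sqrt a$. Take $\mu=\sqrt s$ and $\sigma^2=s/(6k\Lambda^2)$.

Then $d_2(\mu)\le k+F_{[n]}^2/\mu^2\le6k$, so the variance term of KRR is at most $s/\Lambda^2$. From $K_nf=\Lambda\mu f+\Delta f$ we get

$$\mu(K_n+\mu I)^{-1}f=\frac{f-(K_n+\mu I)^{-1}\Delta f}{\Lambda+1}.$$

Since $\|\Delta\|\le\mu$, the bias term is at most $4s/\Lambda^2$. Hence $\mathcal R(K_n)\le5s/\Lambda^2$. By (13), every $\hat f$ in the span of the held columns has $\|\hat f-f^*\|^2\ge s/4$, which proves (i).

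**Part (ii).** Take $\gamma=\sqrt s$, so that $\nu^2:=\nu_{[n]}^2\le6s$. For each poor chosen group, (13) gives

$$\|\Pi^\perp K_nf\|\ge(\Lambda/2-1)\sqrt s\,\|f\|=9\sqrt s\,\|f\|.$$

The matrix $\Pi^\perp K_n$ is block diagonal, so more than $\omega/2$ of its squared singular values are at least $81s$. The left side of (12) then exceeds $37\omega s$, while its right side is at most $6\omega s$. Every faithful weighting of the held columns would imply (12), so none exists. ∎
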